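# The Price of Incremental and Local Learning in the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract:** An adaptive system rarely solves the information bottleneck (IB) problem from scratch. It adds to what it already knows, cannot foresee its future resources, and may settle for a local optimum. We determine the worst-case cost of these restrictions for a finite source and a relevancy variable with $k$ values. Suppose that a representation is refined in any number of stages, with non-decreasing trade-off parameters and without discarding anything. If each stage is optimal given the previous one, the final IB Lagrangian exceeds its global minimum by at most $6k$ nats, and the order $k$ is attained. If each stage is only a fixed point of the conditional IB equations that is stable against cluster splitting, the worst-case excess is $k\log\log^* k+O(k)$, where $\log^*$ is the iterated logarithm. This excess already occurs with a single stage. The upper bounds do not depend on the source, the trade-off parameters or the number of stages. They also bound the unique information that the learner holds compared with an optimal representation. Finally, the unique information of an exact bottleneck of parameter $\beta_1$, compared with one of parameter $\beta_2\geq\beta_1$, is $O(k\beta_1/\beta_2)$, and this order is sharp.

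**Keywords:** information bottleneck; successive refinement; unique information; incremental learning; local minima; deterministic annealing

## 1. Introduction

### 1.1. Conceptualisation and Organisation Outline

The information bottleneck (IB) method [1] describes the best compromise between the complexity of a representation $T$ of a source $X$ and its relevance to a variable $Y$. In Lagrangian form, it minimises

$$\mathcal L_\beta(T):=I(X;T)-\beta I(Y;T)\qquad\text{subject to } T-X-Y. \tag{1}$$

Charvin, Catenacci Volpi and Polani [2] asked how far an existing solution can be reused when $\beta$ grows. In the ideal case, called *successive refinement*, the finer solution contains the coarser one. They measured departures from this ideal by a *unique information* [3], and found it small but often nonzero in their experiments. This suggested to them that incremental learning could be very efficient. They left open the problem of bounding the unique information in general.

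Comparing two optimal representations does not settle the question of efficiency. A learner that never discards anything leaves the optimal path as soon as successive refinement fails. Its later decisions are conditioned on a suboptimal past, so its losses might accumulate. Moreover, (1) is not convex, and a realistic learner may find only a local solution at each stage. We therefore ask: *how much can the whole history of a learner cost it?*

For finite $X$ and $Y$, with $k:=|\mathcal Y|$, we answer this question for two kinds of learners. Both keep everything they have learned, and both use non-decreasing parameters.

- A *myopic* learner makes, at each stage, the addition that is best for the current parameter. Its worst-case excess in (1) is of order $k$.
- A *local* learner stops, at each stage, at any fixed point of the IB equations that is stable against splitting. Its worst-case excess is $k\log\log^*k+O(k)$.

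The losses thus stay bounded, however long the learner runs and however complex its representation becomes. With a single stage, the second result is a global guarantee for all stable fixed points of the ordinary IB problem.

Section 2 presents these results. Section 3 returns to the quantity studied in [2] and determines its worst-case order. Sections 4 and 5 discuss interpretations and limitations. Complete proofs are in the appendices.

### 1.2. Related Work

Successive refinement was characterised in rate-distortion theory by Equitz and Cover [4], and studied for the IB in [2,5,6]. The closest precedents for our bounds concern squared error. Lastras and Berger [7] showed that suitably designed layered codes lose at most half a bit per layer. Feng and Effros [8] improved such bounds and also treated two-stage codes in which one stage is exactly optimal. Here the stages are not designed jointly, their number is arbitrary, and they need not be optimal.

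Fixed points of annealing and of the IB, and their bifurcations, are studied in [9–12]. Convergence to stationary points is studied in, e.g., [1,13]. Stability against splitting is governed by a maximal correlation, which can be strictly smaller than the constant governing optimality [14]. Stable fixed points can therefore be suboptimal, and suboptimal branches were encountered numerically in [2]. We know of no earlier bound on their suboptimality that is uniform in the source and in $\beta$.

Several ingredients of our proofs are borrowed. Comparing an encoder with a fixed quantiser is in the spirit of Ziv [15]. Quantising a space of distributions is used for approximate sufficiency in [16] and for IB alphabet sizes in [17]. Our resampling step is an instance of the copy construction of [18], and our tail bound uses Marton's conditioning argument [19]. The main new steps are the inequalities of Lemma A1 and their summation over arbitrarily many stages.

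### 1.3. Technical Preliminaries

#### 1.3.1. Notations and Conventions

All alphabets are finite, $k=|\mathcal Y|\geq2$, and logarithms are natural. Elements of $\mathcal Y$ are called *labels*. We write $p_x(y):=p(y|x)$ and $Z_y:=p(y|X)$. A *representation* is a variable $T$ with $T-X-Y$, and distributions involving representations are denoted by $q$. Thus $q(y|T)=\mathbb E[Z_y|T]$. A *bottleneck* is a global minimiser of (1). We define the *distortion* and the *gap* by

$$D(T):=I(X;Y)-I(Y;T),\qquad \Gamma_\beta(T):=\mathcal L_\beta(T)-\min_U\mathcal L_\beta(U).$$

We write $a\vee b$ and $a\wedge b$ for maximum and minimum. With $s_0:=1$ and $s_{j+1}:=e^{s_j}$, we set $\log^*k:=\min\{j:s_j\geq k\}$.

#### 1.3.2. General Facts and Notions

A bottleneck with at most $|\mathcal X|+1$ symbols always exists [20]. The Blahut–Arimoto update of an encoder $q$ is

$$q^+(t|x)\propto q(t)\exp\big(-\beta D_{KL}(p_x\|q(Y|t))\big).$$

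The alternating minimisation of [1] gives

$$\mathcal L_\beta(q^+)\leq\mathcal L_\beta(q)-\sum_xp(x)D_{KL}\big(q(T|x)\|q^+(T|x)\big). \tag{2}$$

The unique information $UI(X:T\setminus U)$ of [3] is the minimum of $I(X;T|U)$ over all joint laws with the given marginals on $(X,T)$ and $(X,U)$. We always couple separately constructed representations independently given $X$. Any upper bound on $I(X;T|U)$ for this coupling also bounds the unique information.

We will use the standard inequalities

$$\sum_y\big(\sqrt{a_y}-\sqrt{b_y}\big)^2\leq D_{KL}(a\|b)\leq\sum_y\frac{(a_y-b_y)^2}{b_y},\qquad \Big|\log\frac uv\Big|\leq\frac{|u-v|}{\sqrt{uv}}, \tag{3}$$

for distributions $a,b$ and numbers $u,v>0$.

## 2. Incremental Learning of the IB

### 2.1. Formal Framework and First Results

A representation $T$ *refines* $V$ if $V$ is a function of $T$, as when a supplement is appended to $V$ in [2].

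**Definition 1.** *Let $T$ refine $V$, and let $\beta>0$.*

- *The refinement is* optimal *if $T$ minimises $\mathcal L_\beta$ among the refinements of $V$.*
- *It is* stationary *if, whenever $q(x,v)>0$,*
$$q(t|x,v)=\frac{q(t|v)}{N(x,v)}\prod_yq(y|t)^{\beta p_x(y)}, \tag{4}$$
*where $N(x,v)$ normalises and $0^0=1$.*
- *The representation $T$ is $\beta$*-stable *if, for every symbol $t$ and every $g:\mathcal Y\to\mathbb R$,*
$$\beta\operatorname{Var}\big(\mathbb E[g(Y)|X]\,\big|\,T=t\big)\leq\operatorname{Var}\big(g(Y)\,\big|\,T=t\big). \tag{5}$$

Equation (4) is the IB fixed-point equation within each symbol of $V$. Condition (5) says that the squared maximal correlation of $X$ and $Y$ within each cluster is at most $1/\beta$. This is the usual second-order test that no cluster has passed its splitting threshold.

An optimal refinement is obtained by solving one IB problem per symbol of $V$. It therefore exists, and by (2) it is stationary.

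**Definition 2.** *An* incremental process *consists of parameters $0<\beta_1\leq\dots\leq\beta_n$ and representations $T_0,\dots,T_n$, where $T_0$ is constant and $T_i$ refines $T_{i-1}$. It is* myopic *if the $i$-th refinement is optimal at $\beta_i$ for every $i$. It is* local *if, for every $i$, this refinement is stationary at $\beta_i$ and $T_i$ is $\beta_i$-stable.*

**Proposition 1.** *(i) If $T$ is $\beta$-stable, then $\operatorname{Var}(Z_y|T)\leq q(y|T)/\beta$ for all $y$, and $D(T)\leq k/\beta$.*

*(ii) If $T$ is an optimal refinement at $\beta$, then it is $\beta$-stable, and for all $y$ and $s>0$,*

$$\mathbb P\big(|\sqrt{Z_y}-\sqrt{q(y|T)}|\geq s\big)\leq2e^{-\beta s^2}.$$

**Proof.** See Appendix A.1. □

In particular, every myopic process is local.

### 2.2. A Bound That Is Uniform over Histories

Our main result limits the information that an incremental learner can hold beyond that of any accurate competitor.

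**Theorem 1.** *Consider a local process for a finite $p(X,Y)$. Put $\Lambda:=0$ if the process is myopic, and $\Lambda:=\log(2+\log^*k)$ otherwise. For every representation $U$,*

$$I(X;T_n|U)\leq k\left[2.8+\Lambda+\log\Big(1+8\sqrt{\beta_nD(U)/k}\Big)\right]. \tag{6}$$

**Proof.** See Appendices A.2–A.4. We quantise the posterior $p(Y|X)$ into a variable $G$, at a resolution set by $\beta_n$. An accurate $U$ leaves little uncertainty about $G$, so it remains to bound the information that the learner collects *inside* the cells of $G$. At each stage, this information is controlled by a covariance between increments of two martingales. The first moves within a single cell, and stability limits the total movement of the second. □

**Corollary 1.** *In the setting of Theorem 1:*

*(i) $UI(X:T_n\setminus U)\leq(5+\Lambda)k$ whenever $D(U)\leq k/\beta_n$. This includes every bottleneck, and every endpoint of a local process, with parameter at least $\beta_n$.*

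*(ii) $I(X;T_n)\leq\min\{I(X;U):I(Y;U)\geq I(Y;T_n)\}+(5+\Lambda)k$.*

*(iii) $\Gamma_{\beta_n}(T_n)\leq(6+\Lambda)k$.*

**Proof.** Point (i) follows from $2.8+\log9<5$ and Proposition 1. For (ii), use $D(U)\leq D(T_n)\leq k/\beta_n$ and $I(X;T_n)-I(X;U)\leq I(X;T_n|U)$. For (iii), let $U$ be a bottleneck at $\beta_n$. Then $\Gamma_{\beta_n}(T_n)\leq I(X;T_n|U)+\beta_nD(T_n)$. □

### 2.3. Worst-Case Examples

The term $\Lambda$ is less than $2$ for up to three million labels. Nevertheless, it cannot be replaced by a constant.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties.*

*(i) For every $k\geq4$, some problem with at most $k$ labels has a two-stage myopic process with gap at least $ck$.*

*(ii) For every $k\geq2$, there are a strictly positive $p(X,Y)$ with $k$ labels, a parameter $\beta$ and a $\beta$-stable fixed point $T$ of the IB equations with*

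$$\Gamma_\beta(T)\geq k(\log\log^*k-C).$$

*Moreover, $T$ is a local minimum of $\mathcal L_\beta$ among encoders on its alphabet.*

**Proof.** See Appendix B.2 for (i) and Appendix A.5 for (ii). In (ii), each source symbol gives each rare label one of about $\frac13\log^*k$ probabilities, which decrease like the reciprocal of a tower of exponentials. The distinctions between these probabilities are worth little. Yet the logarithmic loss makes them self-sustaining under the Blahut–Arimoto update. □

Together with Corollary 1, this shows that the largest possible gap with $k$ labels is

$$\Theta(k)\ \text{ for myopic processes},\qquad k\log\log^*k+O(k)\ \text{ for local processes}.$$

## 3. Soft Successive Refinement between Exact Bottlenecks

The lack of successive refinement is measured in [2] by $UI(X:T_1\setminus T_2)$, where both $T_1$ and $T_2$ are bottlenecks. Corollary 1 bounds it by $5k$. It also decays as the parameters move apart, so that a much finer bottleneck retains almost everything learned by a coarse one.

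**Theorem 3.** *(i) For finite $p(X,Y)$, any bottlenecks $T_1,T_2$ with parameters $\beta_1\leq\beta_2$ satisfy*

$$UI(X:T_1\setminus T_2)\leq k\min\Big\{5,\ 10^4\,\frac{\beta_1}{\beta_2}\Big\}.$$

*(ii) There are absolute constants $c,\rho_0>0$ such that, for all $k\geq4$ and $\rho\geq\rho_0$, some problem with at most $k$ labels has bottlenecks with $\beta_2/\beta_1=\rho$ and $UI(X:T_1\setminus T_2)\geq ck/\rho$.*

**Proof.** See Appendix B. For (i), put $u:=I(X;T_1|T_2)$ and $a:=I(Y;T_1|T_2)$. Optimality of $T_2$ gives $a\leq u/\beta_2$, while optimality of $T_1$ leads to $u\leq98\sqrt{k\beta_1a}$. □

## 4. Alternative Interpretations: Annealing and Deep Learning

Deterministic annealing [9] re-optimises the whole encoder as $\beta$ changes, and splits clusters that become unstable. Suppose that it reaches a fixed point at which no cluster is unstable. This is a local process with $n=1$. Whichever branches were followed, its gap is at most $(6+\Lambda)k$. Any two such outputs at the same $\beta$ also hold the same information about $X$, up to $(5+\Lambda)k$ nats of unique information in either direction.

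Read backwards, an incremental process is a feed-forward chain $Y-X-T_n-\dots-T_1$, as in the deep learning interpretation of [2]. Corollary 1 applies to each initial segment of a myopic process. Hence, at any depth, all the layers of this chain lie within $5k$ nats of the information curve, measured along the complexity axis.

## 5. Limitations and Future Work

The bounds of Section 2 are informative when the complexity of the representation is large compared with $k$. They do not explain the percent-level values that [2] observed on very small sources, and we have not optimised the numerical constants. Theorem 2 concerns the gap, and we do not claim a matching lower bound for Corollary 1(ii).

Stability cannot be dropped: the constant encoder is always stationary, and its gap is at least $\beta I(X;Y)-H(X)$. An algorithm with too few clusters may therefore fall outside our assumptions. We also assume exact fixed points, and we do not bound the time needed to reach them. Approximate fixed points and continuous relevancy variables remain to be treated.

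## 6. Conclusions

For finite IB problems, lack of foresight and the inability to unlearn together cost a bounded number of nats per label. Accepting stable local solutions raises the worst-case cost per label only to $\log\log^*k+O(1)$. For exact bottlenecks, the worst-case information to be unlearned has order $k\beta_1/\beta_2$. In these precise senses, the efficiency of incremental learning suggested by the experiments of [2] holds for every finite source.

## Appendix A. Section 2 Details

### Appendix A.1. Proof of Proposition 1

(i) Take $g$ to be the indicator of $y$ in (5). Then use $D(T)=\mathbb E\,D_{KL}(p_X\|q(Y|T))$ and (3).

(ii) Fix $t$ and a distribution $\pi$ on the support of $q(X|t)$. Split $t$ into two symbols, with relative weights $\theta$ and $1-\theta$, and posteriors $\pi$ and $(q(X|t)-\theta\pi)/(1-\theta)$. This is still a refinement, so it cannot decrease $\mathcal L_\beta$. The second symbol contributes $O(\theta^2)$ to the change. Dividing by $\theta$ and letting $\theta\to0$ gives

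$$D_{KL}(\pi\|q(X|t))\geq\beta D_{KL}\Big(\sum_x\pi(x)p_x\,\Big\|\,q(Y|t)\Big). \tag{A1}$$

Expanding around $\pi=q(X|t)$ yields $\operatorname{Var}(f(X)|t)\geq\beta\operatorname{Var}(\mathbb E[f(X)|Y,t]\,|\,t)$ for every $f$. A conditional expectation operator and its adjoint have the same norm on centred functions, so (5) follows.

Now let $\pi$ be $q(X|t)$ conditioned on the event $E:=\{\sqrt{Z_y}\geq\sqrt{q(y|t)}+s\}$, if this event has positive probability. By (A1) and (3), $-\log\mathbb P(E|t)\geq\beta s^2$. The lower tail is treated in the same way. □

### Appendix A.2. The Information Acquired in One Stage

For $\varepsilon>0$, define

$$\zeta(x):=\log\frac{x\wedge\varepsilon}{\varepsilon},\qquad \omega(x):=\begin{cases}x\log(x/\varepsilon)-x+\varepsilon,&0\leq x\leq\varepsilon,\\0,&x>\varepsilon.\end{cases}$$

Then $\log x=\log(x\vee\varepsilon)+\zeta(x)$. The function $\omega$ is convex, with $\omega'=\zeta$ and $0\leq\omega\leq\varepsilon$.

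Let $T$ refine $V$, and let $G$ be a representation that is independent of $T$ given $X$. For each label $y$, which we omit from the notation, put

$$A:=Z_y,\quad Q:=\mathbb E[A|T],\quad Q^-:=\mathbb E[A|V],\quad B:=\mathbb E[A|T,G],\quad B^-:=\mathbb E[A|V,G].$$

**Lemma A1.** *(i) Suppose that the refinement is optimal at $\beta$, and put $Q':=\mathbb E[B^-|T]$. Then $\mathbb E\omega(Q')\geq\mathbb E\omega(Q^-)$, and*

$$I(X;T|V,G)\leq\beta\sum_y\Big\{\mathbb E\big[(B-B^-)\log(Q\vee\varepsilon)\big]+\mathbb E\omega(Q)-\mathbb E\omega(Q')\Big\}.$$

*(ii) Suppose that the refinement is stationary at $\beta$, and let $0<\delta\leq1/(\beta k)$. Suppose that $G$ is a function of $X$ that determines, for each $y$, whether $Z_y=0$, $0<Z_y<\delta$ or $Z_y\geq\delta$. Then*

$$I(X;T|V,G)\leq\beta\sum_y\Big\{\mathbb E\big[(B-B^-)\big(\log(Q\vee\varepsilon)+\mathbf 1_{A\geq\delta}\,\zeta(Q)\big)\big]+\mathbb E\omega(Q)-\mathbb E\omega(Q^-)\Big\}.$$

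The term $\mathbf 1_{A\geq\delta}\zeta(Q)$ is read as zero when $A<\delta$. It is finite, because $A>0$ implies $Q>0$ almost surely.

**Proof.** (i) Draw $T'$ from the law of $T$ given $(V,G)$, using fresh randomness. Then $T'$ refines $V$, and

$$I(X;T'|V)\leq I(G;T'|V)=I(G;T|V)=I(X;T|V)-I(X;T|V,G).$$

Moreover, $T'$ has the same law as $T$, and $q(y|T'=t)=\mathbb E[B^-|T=t]$. Optimality therefore gives

$$I(X;T|V,G)\leq\beta\big(H(Y|T')-H(Y|T)\big)=\beta\sum_y\mathbb E[Q\log Q-Q'\log Q'].$$

The function $x\log x-\omega(x)$ is convex, with derivative $1+\log(x\vee\varepsilon)$. Hence

$$Q\log Q-Q'\log Q'\leq(Q-Q')\big(1+\log(Q\vee\varepsilon)\big)+\omega(Q)-\omega(Q').$$

Take expectations, using $Q-Q'=\mathbb E[B-B^-|T]$. The remaining claim is Jensen's inequality, since $\mathbb E[Q'|V]=Q^-$.

(ii) By (4), the support of $q(T|x,v)$ depends on $x$ only through $G(x)$. On this support, define

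$$\psi(x,t):=\beta\sum_{y:\,0<p_x(y)<\delta}p_x(y)\big[\zeta(q(y|v))-\zeta(q(y|t))\big],\qquad \tilde q(t|x,v):=\frac{q(t|x,v)e^{\psi(x,t)}}{M(x,v)},$$

where $M(x,v)$ normalises. By (4), there is a function $c$ such that

$$\log\tilde q(t|x,v)=\log q(t|v)+\beta\sum_yp_x(y)\big[\log(q(y|t)\vee\varepsilon)+\mathbf 1_{p_x(y)\geq\delta}\,\zeta(q(y|t))\big]+c(x,v). \tag{A2}$$

Draw $X'$ from the law of $X$ given $(V,G)$, using fresh randomness. Gibbs' inequality gives $H(T|V,G)\leq-\mathbb E\log\tilde q(T|X',V)$. Therefore

$$I(X;T|V,G)\leq\mathbb E\log\frac{\tilde q(T|X,V)}{\tilde q(T|X',V)}+\mathbb E\big[\log M(X,V)-\psi(X,T)\big]. \tag{A3}$$

Insert (A2) into the first term. The function $c$ cancels, because $(X,V)$ and $(X',V)$ have the same law. Since $\mathbb E[p_{X'}(y)|T,G]=B^-$, we obtain the terms of the statement that contain $B-B^-$.

For the second term, put $\phi(s):=e^s-1-s$. This function is convex and non-negative, and $\phi(0)=0$. Since $\log M\leq M-1$, the second term of (A3) is at most $\mathbb E\phi(\psi)$. The weights $\beta p_x(y)$ in $\psi$ sum to at most $\beta k\delta\leq1$. Convexity, followed by conditioning on $T$, thus gives

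$$\mathbb E\phi(\psi)\leq\beta\sum_y\mathbb E\big[\mathbf 1_{Q>0}\,Q\,\phi\big(\zeta(Q^-)-\zeta(Q)\big)\big].$$

For $Q,Q^->0$, we have

$$Q\,\phi\big(\zeta(Q^-)-\zeta(Q)\big)\leq\omega(Q)-\omega(Q^-)-\zeta(Q^-)(Q-Q^-).$$

Indeed, the two sides are equal unless $Q^-<\varepsilon<Q$, in which case the right side exceeds the left by $(\varepsilon-Q^-)(Q/\varepsilon-1)$. The right side is also non-negative when $Q=0<Q^-$, and $Q^-=0$ forces $Q=0$. Taking expectations and using $\mathbb E[Q|V]=Q^-$ finishes the proof. □

### Appendix A.3. Summing over the Stages

Fix a local process and a label $y$, and set $\varepsilon:=1/(64\beta_n)$. Let $G$ be a function of $X$, and put

$$A:=Z_y,\qquad J:=\lfloor\sqrt{A/\varepsilon}\rfloor,\qquad Q_i:=\mathbb E[A|T_i],\qquad m_i:=Q_i\vee\varepsilon,$$

$$\Delta_i:=\mathbb E[A|T_i,G]-\mathbb E[A|T_{i-1},G].$$

The $\Delta_i$ are martingale increments. Thus $\Delta_i$ is orthogonal to every function of $(T_{i-1},G)$. Moreover, if $G$ confines $A$ to an interval of length $w(G)$, then

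$$\sum_i\mathbb E[\Delta_i^2|G]\leq\operatorname{Var}(A|G)\leq w(G)^2/4. \tag{A4}$$

**Lemma A2.** *If $G$ determines $J$, then $\sum_i\beta_i\mathbb E[\Delta_i\log m_i]\leq1.17$.*

**Proof.** Put $W:=(J+\frac12)^2\varepsilon$. By (A4) with $w=(2J+1)\varepsilon$, we have $\sum_i\mathbb E[\Delta_i^2/W]\leq\varepsilon$. Let $\xi_i$ differ from $\log m_i$ by a function of $(T_{i-1},G)$. The Cauchy–Schwarz inequality gives

$$\sum_i\beta_i\mathbb E[\Delta_i\log m_i]\leq\Big(\varepsilon\sum_i\beta_i^2\,\mathbb E[W\xi_i^2]\Big)^{1/2}. \tag{A5}$$

From $\sqrt W\leq\sqrt A+\sqrt\varepsilon/2$, we get $W\leq\frac94(A\vee\varepsilon)$ and $\mathbb E[W|T_i]\leq\frac94m_i$.

For $\ell\geq0$, put $b:=2^{-\ell}\beta_n$, and consider the block $\{r,\dots,s\}$ of stages with $b/2<\beta_i\leq b$. We ignore empty blocks.

*The first stage of the block.* Put $a:=A\vee\varepsilon$ and $\hat a:=(J\vee1)^2\varepsilon$, and choose $\xi_r:=\log(m_r/\hat a)$. By (3),

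$$\sqrt a\,|\xi_r|\leq\frac{|A-Q_r|}{\sqrt{m_r}}+\frac{a-\hat a}{\sqrt{\hat a}}\leq\frac{|A-Q_r|}{\sqrt{m_r}}+3\sqrt\varepsilon.$$

By Proposition 1(i), the right side has $L^2$ norm at most $\frac{11}8\beta_r^{-1/2}$. Hence $\beta_r^2\,\mathbb E[W\xi_r^2]\leq4.3\,b$.

*The other stages of the block.* Choose $\xi_i:=\log(m_i/m_{i-1})$. By (3),

$$\mathbb E[W\xi_i^2]\leq\tfrac94\,\mathbb E[m_i\xi_i^2]\leq\tfrac94\,\mathbb E\frac{(Q_i-Q_{i-1})^2}{m_{i-1}}.$$

Put $\gamma:=b/2$, $v_i:=\operatorname{Var}(A|T_i)$ and $\mu_i:=\min(m_r,\dots,m_i)$. Throughout the block, $v_i\leq m_i/\gamma$. The law of total variance and summation by parts give

$$\sum_{i=r+1}^s\mathbb E\frac{(Q_i-Q_{i-1})^2}{m_{i-1}}\leq\sum_{i=r+1}^s\mathbb E\frac{v_{i-1}-v_i}{\mu_{i-1}}\leq\mathbb E\Big[\frac{v_r}{m_r}+\sum_{i=r+1}^sv_i\Big(\frac1{\mu_i}-\frac1{\mu_{i-1}}\Big)\Big].$$

A term of the last sum vanishes unless $\mu_i=m_i$. In that case it is at most $(1-\mu_i/\mu_{i-1})/\gamma\leq\gamma^{-1}\log(\mu_{i-1}/\mu_i)$. The whole expression is therefore at most $\gamma^{-1}(1+\mathbb E\log(m_r/\mu_s))$.

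The event $\mu_s<m_r/2$ requires that $m_r=Q_r$ and that some $Q_i$ in the block is less than $Q_r/2$. By Kolmogorov's maximal inequality, its probability given $T_r$ is at most $4/(\gamma m_r)$. Hence

$$\mathbb E\Big[\log\frac{m_r}{\mu_s}\,\Big|\,T_r\Big]\leq\log2+\Big(1\wedge\frac4{\gamma m_r}\Big)\log\frac{m_r}\varepsilon\leq\log\frac8{\gamma\varepsilon}=(10+\ell)\log2.$$

Here we used that $4/(\gamma\varepsilon)\geq e$ and that $(\log x)/x$ decreases for $x\geq e$.

*Conclusion.* Summing over the blocks,

$$\sum_i\beta_i^2\,\mathbb E[W\xi_i^2]\leq\beta_n\sum_{\ell\geq0}2^{-\ell}\Big[4.3+4.5\big(1+(10+\ell)\log2\big)\Big]<87\beta_n.$$

By (A5), the sum in the statement is at most $\sqrt{87/64}<1.17$. □

For the additional term in Lemma A1(ii), put $L:=\log^*k$ and $\delta:=\varepsilon/s_L^2$. Partition $[0,\infty)$ into the cells

$$\{0\},\qquad(0,\delta),\qquad[\varepsilon/s_{j+1}^2,\ \varepsilon/s_j^2)\ \ (0\leq j<L),\qquad[j^2\varepsilon,\ (j+1)^2\varepsilon)\ \ (j\geq1). \tag{A6}$$

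**Lemma A3.** *If $G$ determines the cell of (A6) containing $A$, then $\sum_i\beta_i\mathbb E[\Delta_i\mathbf 1_{A\geq\delta}\,\zeta(Q_i)]\leq0.18$.*

**Proof.** By orthogonality, we may replace $\zeta(Q_i)$ by $\zeta(Q_i)-\zeta(Q_{i-1})$. For $x\neq\varepsilon$, we have $0\leq\zeta'(x)\leq2\int_0^\varepsilon(x+h)^{-2}dh$. Hence, on $\{A\geq\delta\}$,

$$|\zeta(Q_i)-\zeta(Q_{i-1})|\leq2\int_0^\varepsilon|R_i(h)|\,dh,\qquad R_i(h):=\frac1{Q_i+h}-\frac1{Q_{i-1}+h}.$$

The identity $\frac{(x'-x)^2}{x^2x'}=\frac1{x'}-\frac1x+\frac{x'-x}{x^2}$ and the martingale property of $Q_i$ give

$$\sum_i\mathbb E\big[(A+h)R_i(h)^2\big]=\sum_i\mathbb E\big[(Q_i+h)R_i(h)^2\big]=\sum_i\mathbb ER_i(h)\leq\frac1h.$$

Let $A_-\leq A$ be the left endpoint of the cell containing $A$, and let $w$ be its length. For cells above $\varepsilon$, we have $w^2\leq9\varepsilon A_-$. Apply Cauchy–Schwarz with the weight $A_-+h$, which is a function of $G$, and use (A4):

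$$\sum_i\mathbb E\big[\mathbf 1_{A\geq\delta}|\Delta_iR_i(h)|\big]\leq\frac1{2\sqrt h}\Bigg(3\sqrt\varepsilon+\sum_{j<L}\frac{\varepsilon/s_j^2}{\sqrt{h+\varepsilon/s_{j+1}^2}}\Bigg).$$

Integrating over $h$ bounds the sum in the statement by

$$\beta_n\varepsilon\Big(6+2\sum_{j\geq0}\frac{\operatorname{arsinh}s_{j+1}}{s_j^2}\Big)\leq\frac1{64}\Big(6+2\sum_{j\geq0}\frac{1+s_j}{s_j^2}\Big).$$

The last series is less than $2.6$, so the bound is less than $0.18$. □

### Appendix A.4. Proof of Theorem 1

Write $J_y:=\lfloor\sqrt{Z_y/\varepsilon}\rfloor$. For a myopic process, let $G:=(J_y)_y$. Otherwise, let $G$ list the cells of (A6) containing the $Z_y$. In that case $\beta_ik\delta\leq1$ for all $i$.

Apply the appropriate part of Lemma A1 to each term of

$$I(X;T_n|G)=\sum_iI(X;T_i|T_{i-1},G).$$

For each label, the increments $\mathbb E\omega(Q_i)-\mathbb E\omega(Q_{i-1})$ are non-negative and sum to at most $\varepsilon$. With Lemmas A2 and A3, this gives

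$$I(X;T_n|G)\leq k\,(1.17+0.18+1/64)<1.37k.$$

We next bound $H(G|U)$. Put $h_y:=\mathbb E(\sqrt{Z_y}-\sqrt{q(y|U)})^2$, so that $\sum_yh_y\leq D(U)$ by (3). Let $\Omega$ be independent and uniform on $[0,1)$. Given $U$, the differential entropy of $J_y+\Omega$ equals $H(J_y|U)$. Moreover, $|J_y+\Omega-\sqrt{Z_y/\varepsilon}|\leq1$. The Gaussian maximum-entropy bound therefore gives

$$H(J_y|U)\leq\tfrac12\log(2\pi e)+\log\big(1+\sqrt{h_y/\varepsilon}\big).$$

Given $J_y$, at most $L+2$ cells of (A6) are possible. By concavity in $h_y$,

$$H(G|U)\leq k\left[1.42+\Lambda+\log\Big(1+8\sqrt{\beta_nD(U)/k}\Big)\right].$$

Finally, $T_n$ and $U$ are independent given $X$, so

$$I(X;T_n|U)\leq H(G|U)+I(X;T_n|G,U)\leq H(G|U)+I(X;T_n|G).$$

This proves (6). □

### Appendix A.5. Proof of Theorem 2(ii)

Taking $C\geq\log9$, we may assume that $\log^*k\geq9$, since otherwise any bottleneck satisfies the claim. Put $L:=\lfloor(\log^*k)/3\rfloor\geq3$, $d:=k-1$ and $\beta:=2k$. Define

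$$\sigma_1:=1,\qquad\sigma_{j+1}:=2e\,\sigma_j\exp(2L^3\sigma_j).$$

If $u\geq4L^3$ and $\sigma_j\leq u$, then $\sigma_{j+1}\leq e^{u^2}\leq e^{e^u}$. Since $s_L\geq4L^3$, induction gives $\sigma_L\leq s_{3L-2}<k$.

*The source.* A Hamming ball of radius $d/L$ in $\{1,\dots,L\}^d$ has at most $2^dL^{d/L}\leq3^d$ points. Choose words greedily at mutual distance at least $d/L$, and keep those with the most frequent coordinate sum. This yields a set $\mathcal X$ with

$$|\mathcal X|\geq\frac{(L/3)^d}{dL}.$$

For distinct $x,t\in\mathcal X$, equality of the sums gives $\#\{y:x_y>t_y\}\leq(L-1)\#\{y:x_y<t_y\}$. Hence

$$\#\{y:x_y<t_y\}\geq d/L^2. \tag{A7}$$

Let $X$ be uniform on $\mathcal X$. Set $p_x(y):=1/(\beta\sigma_{x_y})$ for $1\leq y\leq d$, and give the remaining mass, which exceeds $1/2$, to the label $0$. With $M_y:=\max_xp_x(y)$, we have $M_y\leq kp_t(y)$ for all $t$, and $\sum_yM_y\leq3/2$. The latter bound implies $I(X;Y)\leq\log(3/2)$.

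*An invariant neighbourhood.* Put $\theta:=1/(16k^2)$. Let $\mathcal N$ be the compact set of encoders with alphabet $\mathcal X$ such that $q(t|x)\leq\theta L^{-d}$ for all $t\neq x$. For $q\in\mathcal N$ and all symbols $t,t'$,

$$\mathbb P(X\neq t|T=t)\leq2\theta,\qquad q(t)\leq2q(t'),\qquad(1-2\theta)p_t(y)\leq q(y|t)\leq2p_t(y).$$

In particular, $\beta D_{KL}(p_t\|q(Y|t))\leq-\beta\log(1-2\theta)\leq1$.

For $x\neq t$, write $D_{KL}(p_x\|q(Y|t))$ as a sum of non-negative terms of the form $a\log(a/b)-a+b$. Consider a label with $j:=x_y<t_y$. After multiplication by $\beta$, its term is at least

$$\frac1{\sigma_j}\Big(\log\frac{\sigma_{j+1}}{2\sigma_j}-1\Big)=2L^3.$$

By (A7), $\beta D_{KL}(p_x\|q(Y|t))\geq2Ld$. The Blahut–Arimoto update thus satisfies

$$q^+(t|x)\leq2e\cdot e^{-2Ld}<\theta L^{-d}\qquad(t\neq x).$$

Let $q$ minimise $\mathcal L_\beta$ on $\mathcal N$. Since $q^+\in\mathcal N$, inequality (2) forces $q=q^+$. Thus $q$ is a fixed point. It also satisfies the constraints defining $\mathcal N$ strictly, so it is a local minimum.

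*Stability.* For every $t$,

$$\sum_y\frac{\operatorname{Var}(Z_y|t)}{q(y|t)}\leq\sum_y\frac{2\theta M_y^2}{p_t(y)/2}\leq6\theta k<\frac1\beta.$$

By Cauchy–Schwarz, this implies (5).

*The gap.* Fano's inequality gives $I(X;T)\geq(1-\theta)\log|\mathcal X|-\log2\geq k\log L-O(k)$. Also, $\beta I(Y;T)\leq2k\log(3/2)$, and the constant encoder has Lagrangian $0$. Hence $\Gamma_\beta(T)\geq k\log L-O(k)$. Since $L\geq(\log^*k)/4$, the claim follows. □

## Appendix B. Section 3 Details

### Appendix B.1. Proof of Theorem 3(i)

The bound $5k$ is Corollary 1(i), applied to the one-stage myopic process $T_1$. For the other bound, use Lemma A1(i) with $V$ constant, $T=T_1$, $G=T_2$ and $\varepsilon=1/\beta_1$. In its notation, put

$$\Delta:=|\sqrt B-\sqrt{B^-}|,\qquad\Theta:=|\sqrt Q-\sqrt{B^-}|,\qquad u:=I(X;T_1|T_2).$$

By (3), and because $\mathcal L_{\beta_2}(T_1,T_2)\geq\mathcal L_{\beta_2}(T_2)$,

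$$\sum_y\|\Delta\|_2^2\leq I(Y;T_1|T_2)\leq u/\beta_2. \tag{A8}$$

Integrating the tails in Proposition 1(ii) shows that $\sqrt A-\sqrt Q$ and $\sqrt A-\sqrt{B^-}$ both have $L^6$ norm at most $12^{1/6}\sqrt\varepsilon\leq2\sqrt\varepsilon$. The triangle inequality in conditional $L^2$ gives

$$\Delta^2\leq\mathbb E\big[(\sqrt A-\sqrt{B^-})^2\,\big|\,T_1,T_2\big],\qquad(\sqrt Q-\sqrt{Q'})^2\leq\mathbb E[\Delta^2|T_1].$$

Thus $\|\Delta\|_6\leq2\sqrt\varepsilon$ and $\|\Theta\|_6\leq4\sqrt\varepsilon$.

Put $m:=Q\vee\varepsilon$ and $m':=B^-\vee\varepsilon$. Using (3),

$$|B-B^-|\leq\sqrt{m'}\,\Delta\Big(2+\frac\Delta{\sqrt\varepsilon}\Big),\qquad\sqrt{m'}\,\Big|\log\frac m{m'}\Big|\leq\frac{|m-m'|}{\sqrt m}\leq\Theta\Big(2+\frac\Theta{\sqrt\varepsilon}\Big).$$

Since $m'$ is a function of $T_2$, Hölder's inequality with exponents $2,6,6,6$ gives

$$\mathbb E[(B-B^-)\log m]=\mathbb E\Big[(B-B^-)\log\frac m{m'}\Big]\leq96\sqrt\varepsilon\,\|\Delta\|_2.$$

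The map $s\mapsto\omega(s^2)$ has Lipschitz constant $4\sqrt\varepsilon/e$, so $\mathbb E\omega(Q)-\mathbb E\omega(Q')\leq2\sqrt\varepsilon\,\|\Delta\|_2$. Lemma A1(i) and (A8) now yield

$$u\leq98\sqrt{\beta_1}\sum_y\|\Delta\|_2\leq98\sqrt{ku\beta_1/\beta_2}.$$

Hence $u\leq10^4k\beta_1/\beta_2$. □

### Appendix B.2. Proofs of Theorems 2(i) and 3(ii)

Let $X=(S,F)$ be uniform on $\{-1,1\}^2$, and let $\mathcal Y=\{\pm1,\pm2\}$. For $0\leq\eta\leq1/4$, define

$$p(Y=2s\,|\,s,f):=\tfrac12,\qquad p(Y=\pm1\,|\,s,f):=\tfrac14\big(1\pm(s/2+\eta f)\big).$$

For $\eta>0$, take $\beta_1:=5/3$ and $\beta_2:=1/(2\eta^2)$.

*The fine bottleneck.* The label reveals $S$ with probability $1/2$, independently of $X$. Thus $I(Y;S|T)\geq H(S|T)/2$ for every $T$. Since $\beta_2>2$, appending $S$ to $T$ cannot increase $\mathcal L_{\beta_2}$.

Put $\mu:=\mathbb E[F|T,S]$. By (3), $I(Y;T|S)\leq\frac23\eta^2\,\mathbb E\mu^2$. By Pinsker's inequality, $I(X;T|S)\geq\frac12\mathbb E\mu^2$. Therefore

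$$\mathcal L_{\beta_2}(T)\geq\mathcal L_{\beta_2}(T,S)\geq\mathcal L_{\beta_2}(S)+\tfrac13I(X;T|S). \tag{A9}$$

In particular, $S$ is a bottleneck at $\beta_2$.

*The coarse bottleneck.* For each $\eta$, let $T_1$ be a bottleneck at $\beta_1$ with at most five symbols. We claim that

$$\liminf_{\eta\to0}\ \eta^{-2}I(X;T_1|S)>0. \tag{A10}$$

Otherwise, choose a sequence $\eta\to0$ along which this ratio tends to zero and the encoders converge. By continuity, the limit $T$ is a bottleneck for $\eta=0$.

At $\eta=0$, the squared maximal correlation of $X$ and $Y$ is $5/8>1/\beta_1$. The constant encoder is thus unstable, and Proposition 1 gives $\mathcal L_{\beta_1}(T)<0$. So $T$ is not independent of $S$. Nor does $T$ determine $S$, because $\beta_1I(X;Y)<0.687<\log2$. It follows that $\mathbb E[S|T]$ is not a function of $S$. Hence there are $s,t,t'$ such that, in the limit,

$$q(t|s)>0,\qquad q(t'|s)>0,\qquad\mathbb E[S|t]\neq\mathbb E[S|t'].$$

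Along the sequence, put $\vartheta_t:=\log\big(q(Y=1|t)/q(Y=-1|t)\big)$. For every symbol, $|\vartheta_t|\leq\log7$. For the two chosen symbols, $\vartheta_t-\vartheta_{t'}$ has a nonzero limit. Stationarity gives

$$\log\frac{q(t|s,1)}{q(t|s,-1)}=\frac{\beta_1\eta}2\,\vartheta_t+\kappa,$$

where $\kappa=O(\eta)$ comes from the normalisation and does not depend on $t$. The four probabilities $q(t|s,\pm1)$ and $q(t'|s,\pm1)$ therefore stay bounded away from zero. Subtracting the equations for $t$ and $t'$ shows that the total variation distance between $q(T_1|s,1)$ and $q(T_1|s,-1)$ is at least a constant times $\eta$. By Pinsker's inequality, $I(X;T_1|S)$ is at least a constant times $\eta^2$. This contradiction proves (A10).

*More labels.* Take $m:=\lfloor k/4\rfloor$ independent copies $(X_j,Y_j)$ of this example. Use the source $X^m$ and the label $(K,Y_K)$, where $K$ is independent and uniform on $\{1,\dots,m\}$. For any representation $T$ of $X^m$,

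$$I(X^m;T)-m\beta\,I(K,Y_K;T)\geq\sum_j\big[I(X_j;T)-\beta I(Y_j;T)\big],$$

with equality for product encoders. If $T$ refines a product representation, then it refines each factor. Consequently, products of bottlenecks are bottlenecks at $m\beta$, products of optimal refinements are optimal refinements, and their gaps add.

The product of the copies of $S$ is a function of $X^m$, so its coupling with the product of the copies of $T_1$ is unique. The unique information is thus $mI(X;T_1|S)$. Since $\beta_2/\beta_1=3/(10\eta^2)$, (A10) proves Theorem 3(ii).

Finally, fix one small $\eta$ for which $I(X;T_1|S)>0$. By (A9), an optimal refinement of $T_1$ at $\beta_2$ has gap at least $I(X;T_1|S)/3$. The product of $m$ such processes is myopic, and its gap is $m$ times as large. This proves Theorem 2(i). □
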